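# Identifying a decorated graphon from a few diffusing nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for graphon estimation in temporal networks require many nodes, whereas contact studies often follow a small group for a long time. We show that time can replace nodes when the latent positions diffuse. In our model, nodes follow independent stationary reversible diffusions on an unknown closed Riemannian manifold. At integer times, binary edges are drawn conditionally independently from an unknown, almost everywhere continuous graphon. Among models of dimension at most $d$ that satisfy a no-twins condition, the law of the edges between $d+3$ nodes determines the manifold, its metric and the graphon. If the diffusions are Brownian motions, it therefore determines the law of the network on any number of nodes. For almost every smooth graphon, three nodes determine the whole model, including the drift, in every dimension. Two nodes do not always suffice. These results give uniformly consistent estimation over compact classes of such models with a fixed number of nodes, although the rate can be logarithmic at best. If nodes jump instead of diffusing, no fixed number of nodes suffices, even on the circle.

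## 1 Introduction

Proximity sensors make it cheap to record another snapshot of a contact network, but recruiting another participant remains expensive. Many temporal networks consequently have a modest number $n$ of nodes and a large number $T$ of snapshots. The object of interest is usually the mechanism that generates contacts in the population from which the participants were drawn. It is therefore important to know how much of that mechanism a small group can reveal.

Dufour and Olhede (2026) describe the mechanism by a decorated graphon, which attaches the law of an edge time series to each pair of latent variables. Their bounds for smooth graphons contain a term that depends on $n$ alone, and they conclude that longer observation cannot remove it. When latent positions are frozen, such a floor is unavoidable for the graphon itself, because only $n$ positions are ever seen (Klopp et al., 2017). Even the exact law of a fixed-size snapshot is usually insufficient: the graphons determined by finitely many subgraph densities form a meagre set (Lovász and Szegedy, 2011).

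Positions need not be frozen. Dynamic latent space models let them follow random walks (Sarkar and Moore, 2005; Sewell and Chen, 2015). Existing identification results, however, assume finitely many blocks (Allman et al., 2011; Matias and Miele, 2017; Becker and Holzmann, 2019) or a prescribed link function on Euclidean space (Dalla Riva, 2026; Jian et al., 2026). Methods that learn the latent geometry let $n\to\infty$ (Lubold et al., 2023; Huang et al., 2024). Nonparametric results for hidden Markov models typically need finitely many states or an injective observation operator (Gassiat et al., 2016; Hu and Shum, 2012). Neither holds when a continuum of positions is seen through a few bits. Closest in spirit is scenery reconstruction, where a function on a known torus is recovered from its values along a process of known law (Gross, 2024).

We prove that finitely many diffusing nodes suffice when the topology, the metric and the graphon are all unknown. For Brownian models without twins on closed manifolds of dimension at most $d$, the law of $d+3$ nodes determines the law of the infinite network (Theorem 3.1). For almost every smooth graphon, three nodes suffice whatever the dimension and the reversible drift (Theorem 3.2). Over compact classes of such models the estimation error then tends to zero with $n$ fixed (Theorem 3.3). We know of no earlier result of this kind.

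The proof shows that the law of the data determines the outcome of an experiment that was never performed. In this experiment, $d$ nodes are used to launch three others along arbitrary geodesics, and the graphon is read at the arrival points. We borrow two analytic devices. The recovery of distance functions from waves is the boundary control method (Belishev and Kurylev, 1992; Belishev and Demchenko, 2014). Conjugating a short Schrödinger evolution by a large phase is used in quantum control (Duca and Nersesyan, 2021). The idea that a latent diffusion exposes a metric appears in Singer and Coifman (2008), and our notion of "almost every" follows the embedding theorems of Takens (1981) and Sauer et al. (1991).

Section 2 defines the model and Section 3 states the main results. Section 4 gives examples and counterexamples, and Section 5 discusses the restrictions. All proofs are in the supplement.

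## 2 From Moving Nodes to Decorated Graphons

A *closed* manifold is smooth, compact, connected, without boundary and of positive dimension.

**Definition 2.1 (Diffusion model).** A model $\theta=(M,g,\mu,W)$ consists of

- a closed manifold $M$ with a smooth Riemannian metric $g$;
- a probability measure $\mu$ with a smooth positive density $\rho$ with respect to volume;
- a symmetric Borel function $W:M^2\to[0,1]$ that is continuous at almost every point.

The model is *Brownian* if $\rho$ is constant.

Let $\Delta_\mu=\Delta_g+\langle\nabla\log\rho,\nabla\,\cdot\,\rangle$. The nodes follow independent stationary diffusions $X_1,X_2,\dots$ with generator $\Delta_\mu/2$. Given these paths, the edges are independent across pairs and times, with
$$
A_{ij}^{(t)}\sim\operatorname{Bernoulli}\big(W(X_i(t),X_j(t))\big),\qquad i<j,\quad t\in\mathbb N .
$$
Only the edges are observed. We write $\mathbb P^n_\theta$ for the law of the edge series between nodes $1,\dots,n$.

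This is a $2^{\mathbb N}$-graphon in the sense of Dufour and Olhede (2026). The latent variable $\xi_i$ encodes the whole path of node $i$, and a pair of paths is decorated with a product of Bernoulli laws.

Two models are *isometric* if there is a Riemannian isometry $\psi:M\to M'$ with $W(x,y)=W'(\psi x,\psi y)$ almost everywhere. They are *isomorphic* if $\psi$ can also be chosen to carry $\mu$ to $\mu'$. The two notions agree for Brownian models. Isomorphic models have the same law $\mathbb P^N_\theta$ for every $N$, so they define equivalent decorated graphons.

## 3 A General Framework for Inference from a Few Nodes

### 3.1 Assumption on the Graphon

Adding a latent coordinate that $W$ ignores leaves the network unchanged, and so does passing to a covering space. We need a condition that excludes this redundancy.

For an open interval $I$, let $O_I$ be the interior of $\{W\in I\}\subset M^2$. Let $\mathcal D(W)$ be the smallest uniformly closed unital algebra of real continuous functions on $M^2$ with the following property: it contains $\operatorname{dist}(\cdot,O)$ whenever $O$ is nonempty and is either some $O_I$ or a set $\{K<c\}$ with $K\in\mathcal D(W)$.

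**Assumption 1 (No twins).** For all $p\ne q$ in $M$ there is $K\in\mathcal D(W)$ with $K(p,\cdot)\ne K(q,\cdot)$. We then call the model *reduced*.

If $W$ is continuous, it is constant on every set on which all the functions $\operatorname{dist}(\cdot,O_I)$ are constant. Hence $W\in\mathcal D(W)$ by the Stone–Weierstrass theorem, and Assumption 1 follows from the usual condition that $W(p,\cdot)\neq W(q,\cdot)$ for $p\ne q$. No rank, monotonicity or differentiability condition is imposed.

### 3.2 Identification of the Decorated Graphon

**Theorem 3.1.** *Let $\theta$ and $\theta'$ be reduced models with $\dim M\le d$ and $\mathbb P^n_\theta=\mathbb P^n_{\theta'}$. Assume either that $n\ge d+3$ and $\dim M'\le d$, or that $n\ge 2d+3$. Then $\theta$ and $\theta'$ are isometric. If both are Brownian, then $\mathbb P^N_\theta=\mathbb P^N_{\theta'}$ for every $N$.*

The number of nodes depends only on the dimension. It does not depend on the topology, on the speed of the nodes or on the complexity of $W$. The theorem covers highly symmetric models, such as distance kernels on spheres. For typical graphons, even the dependence on the dimension disappears.

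**Assumption 2 (Generic graphon).** The graphon $W$ is smooth and, with $d=\dim M$:

1. $W(p,\cdot)\ne W(q,\cdot)$ whenever $p\ne q$;
2. the identity is the only isometry of $M$ that preserves $W$;
3. if $K_0=W$ and $K_{j+1}=\langle\nabla W,\nabla K_j\rangle$, then $\nabla K_0,\dots,\nabla K_{2d-1}$ are linearly independent at almost every point of $M^2$.

**Theorem 3.2.** *(a) Let $\theta$ satisfy Assumption 2, and let $\theta'$ be a reduced model of any dimension. If $\mathbb P^3_\theta=\mathbb P^3_{\theta'}$, then $\theta$ and $\theta'$ are isomorphic.*

*(b) Fix $(M,g)$, a smooth embedding of $M$ in a Euclidean space, and a smooth symmetric function $W_0$ on $M^2$. Let $\mathcal P$ be the space of polynomials $R(x,y)=R(y,x)$ of degree at most $r$, with $r$ sufficiently large. Then $W_0+R$ satisfies the three conditions of Assumption 2 for Lebesgue-almost every $R\in\mathcal P$.*

In this sense, the three binary series on a single triangle almost always determine the entire network. Proposition 4.2 shows that three cannot be replaced by two.

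**Remark 3.1 (Continuous time).** Both theorems also hold if each pair instead produces contacts according to a conditionally independent Poisson process of intensity $W(X_i(t),X_j(t))$. The proofs use the data only through the moments (A.1), and these are values of the factorial moment densities of the contact processes.

### 3.3 Estimation with a Fixed Number of Nodes

We measure the error on the graphon by
$$
\delta^2(\theta,\theta')=\inf_\gamma\iint\big(W(x,y)-W'(x',y')\big)^2\,d\gamma(x,x')\,d\gamma(y,y'),
$$
where $\gamma$ ranges over the couplings of $\mu$ and $\mu'$. This is the integrated squared error up to relabelling. To measure the error on the dynamics, let $\tau_{N,r}(\theta,\theta')$ be the total variation distance between the laws of $r$ consecutive snapshots on $N$ nodes.

A class $\Theta$ is *compact* if it uses finitely many manifolds and is compact for $C^\infty$ convergence of $(g,\rho)$ together with $L^2$ convergence of $W$.

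Let $p_r(\theta)$ be the law of $r$ consecutive snapshots on the $n$ observed nodes. Let $\hat p_r$ be the empirical law of the $T-r+1$ observed windows of length $r$, defined arbitrarily for $r>T$. We use the minimum distance estimator
$$
\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}D\big(\hat p,p(\theta)\big),\qquad D(p,q)=\sum_{r\ge1}2^{-r}\,\mathrm{TV}(p_r,q_r).
$$

**Theorem 3.3.** *Fix $n\geq3$. Let $\Theta$ be a compact class that consists either of reduced Brownian models of dimension at most $n-3$, or of models satisfying Assumption 2. Then, for all $N$ and $r$,*
$$
\sup_{\theta\in\Theta}\mathbb E_\theta\big[\delta^2(\hat\theta,\theta)+\tau_{N,r}(\hat\theta,\theta)\big]\longrightarrow0\qquad\text{as }T\to\infty .
$$

Here $N$ may be much larger than $n$. One long record of a small group thus estimates the behaviour of groups of any fixed size.

## 4 Example Applications and Limits of the Framework

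### 4.1 Distance-Based Models

Let $W(x,y)=f(\operatorname{dist}(x,y))$, where $f$ is continuous and $f(s)<f(0)$ for $s>0$. Then $W(p,p)\ne W(q,p)$ for $p\ne q$, so the model is reduced.

The geometric graph $W=\mathbb 1\{\operatorname{dist}<r\}$ is also reduced if $r$ is positive and below the injectivity radius. Indeed, the distance from $(p,z)$ to $\{W=1\}$ vanishes exactly when $\operatorname{dist}(p,z)\le r$, and closed balls of radius $r$ with distinct centres are distinct.

In both cases, among reduced models of dimension at most two, the contacts of five nodes determine the surface on which they move, including its genus and curvature.

### 4.2 Hölder Graphons on the Circle

For $0<\alpha\le1$, let $\Theta_\alpha$ consist of the Brownian models on $\mathbb R/2\pi\mathbb Z$ whose graphons satisfy
$$
|W(x,y)-W(u,v)|\le(|x-u|+|y-v|)^\alpha,\qquad \|W(p,\cdot)-W(q,\cdot)\|_{L^2(\mu)}\ge|p-q|/10,
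$$
where $|\cdot|$ denotes arc length. Let $\mathcal R_T=\inf_{\hat\theta}\sup_{\theta\in\Theta_\alpha}\mathbb E_\theta\,\delta^2(\hat\theta,\theta)$.

**Proposition 4.1.** *Fix $n\ge4$. Then $\mathcal R_T\to0$, and $\mathcal R_T\ge c(\log T)^{-\alpha}$ for all large $T$, where $c=c(n,\alpha)>0$. If the positions are instead drawn once and then frozen, the minimax risk over the same graphons is bounded away from zero uniformly in $T$.*

Motion therefore removes the floor, but only slowly in the worst case. The lower bound has the form of the term $n^{-\alpha}$ of the static theory, with $\log T$ in place of $n$.

### 4.3 Single Edges and Jumping Nodes

**Proposition 4.2.** *Let $\theta$ be a Brownian model on a flat torus whose graphon is continuous and has a nonconstant degree function $\int W(\cdot,y)\,d\mu(y)$. There is a reduced Brownian model $\theta'$ with $\mathbb P^2_{\theta'}=\mathbb P^2_\theta$ and $\delta(\theta,\theta')>0$.*

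One might expect Theorem 3.1 to hold simply because each node explores the whole space. To see that this is not enough, consider *jump dynamics*: at each step, each node independently redraws its position uniformly with probability $\beta\in(0,1]$, and otherwise stays in place.

**Proposition 4.3.** *For every $n$ there are two step graphons on a circle that satisfy Assumption 1, are at positive distance $\delta$, and generate the same law on $n$ nodes under stationary jump dynamics, for every $\beta$.*

Under Brownian motion, four nodes distinguish the same two graphons.

## 5 Discussion

The value of a long observation window depends on how the nodes move. Frozen nodes reveal finitely many values of the graphon. Jumping nodes reveal infinitely many subgraph densities, but only those of bounded pathwidth. Brownian nodes, in a reduced model, reveal the whole decorated graphon once their number exceeds the dimension by three.

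The results have several restrictions. Edges have no memory given the positions, the diffusion is reversible, and the manifold has no boundary. When a drift is present, Theorem 3.1 recovers $(M,g,W)$, but we identify the drift only under Assumption 2. The estimator of Theorem 3.3 is not computationally practical, and we prove no upper bound on its rate.

We also do not know whether the dependence on $d$ in Theorem 3.1 is necessary. A universal number of nodes may suffice for all reduced models.

## References

Allman, E., Matias, C. and Rhodes, J. (2011). Parameter identifiability in a class of random graph mixture models. *J. Statist. Plann. Inference* 141.

Azagra, D. and Ferrera, J. (2015). Regularization by sup–inf convolutions on Riemannian manifolds. *J. Math. Anal. Appl.* 423.

Becker, A.-K. and Holzmann, H. (2019). Nonparametric identification in the dynamic stochastic block model. *IEEE Trans. Inform. Theory* 65.

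Belishev, M. and Demchenko, M. (2014). Elements of noncommutative geometry in inverse problems on manifolds. *J. Geom. Phys.* 78.

Belishev, M. and Kurylev, Y. (1992). To the reconstruction of a Riemannian manifold via its spectral data. *Comm. Partial Differential Equations* 17.

Cai, J.-Y., Fürer, M. and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.

Dalla Riva, G. V. (2026). Random dot product graphs as dynamical systems: limitations and opportunities. arXiv:2603.05703.

Duca, A. and Nersesyan, V. (2021). Bilinear control and growth of Sobolev norms for the nonlinear Schrödinger equation. arXiv preprint.

Dufour, C. and Olhede, S. (2026). Decorated graphons for temporal network estimation. arXiv:2607.23145.

Dvořák, Z. (2010). On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64.

Gassiat, E., Cleynen, A. and Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. *Stat. Comput.* 26.

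Gross, R. (2024). Brownian motion can feel the shape of a drum. *Stochastic Process. Appl.* 167.

Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. *J. Econometrics* 171.

Huang, H., Jiradilok, P. and Mossel, E. (2024). Reconstructing the geometry of random geometric graphs. *Conference on Learning Theory*.

Itoh, J. and Tanaka, M. (2001). The Lipschitz continuity of the distance function to the cut locus. *Trans. Amer. Math. Soc.* 353.

Jian, J., Cao, J. and Ward, O. (2026). Dynamic latent space modeling of inhomogeneous Poisson network processes with applications to international relations. arXiv:2609.08813.

Katchalov, A., Kurylev, Y. and Lassas, M. (2001). *Inverse Boundary Spectral Problems*. Chapman & Hall.

Klopp, O., Tsybakov, A. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.* 45.

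Lovász, L. and Szegedy, B. (2011). Finitely forcible graphons. *J. Combin. Theory Ser. B* 101.

Lubold, S., Chandrasekhar, A. and McCormick, T. (2023). Identifying the latent space geometry of network models through analysis of curvature. *J. R. Stat. Soc. B* 85.

Matias, C. and Miele, V. (2017). Statistical clustering of temporal networks through a dynamic stochastic block model. *J. R. Stat. Soc. B* 79.

Sarkar, P. and Moore, A. (2005). Dynamic social network analysis using latent space models. *SIGKDD Explorations* 7.

Sauer, T., Yorke, J. and Casdagli, M. (1991). Embedology. *J. Stat. Phys.* 65.

Sewell, D. and Chen, Y. (2015). Latent space models for dynamic networks. *J. Amer. Statist. Assoc.* 110.

Singer, A. and Coifman, R. (2008). Non-linear independent component analysis with diffusion maps. *Appl. Comput. Harmon. Anal.* 25.

Takens, F. (1981). Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898.

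Tataru, D. (1995). Unique continuation for solutions to PDE's; between Hörmander's theorem and Holmgren's theorem. *Comm. Partial Differential Equations* 20.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Zworski, M. (2012). *Semiclassical Analysis*. American Mathematical Society.

---

# Supplement

Section A proves the identification theorems. Section B proves Theorem 3.3 and the propositions of Section 4.

## A Proofs of Identification

We use four known results on a closed Riemannian manifold. In (R1) and (R3), $\Delta$ is a weighted Laplacian $\Delta_\mu$. Conjugation by $\sqrt\rho$ turns it into the Laplace–Beltrami operator plus a smooth potential, which affects neither statement.

**(R1) Unique continuation** (Tataru, 1995; Katchalov et al., 2001). If a smooth solution of $\partial_t^2v=\Delta v$ vanishes on $(-r,r)\times O$, with $O$ open, then it vanishes wherever $|t|+\operatorname{dist}(x,O)<r$. Mollifying in $t$ extends this to $v=\cos(t\sqrt{-\Delta})u$ with $u\in L^2$.

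**(R2) Regularization.** Let $Q_\lambda K(x)=\inf_y\{K(y)+\operatorname{dist}(x,y)^2/(2\lambda)\}$. If $K$ is continuous, then $-Q_{\lambda/4}(-Q_\lambda K)$ is $C^1$ for small $\lambda$ and tends uniformly to $K$ as $\lambda\to0$ (Azagra and Ferrera, 2015). If $K$ is smooth, then $K=-Q_\lambda(-Q_\lambda K)$ for small $\lambda$ (Villani, 2009, Theorem 13.5).

**(R3) Semiclassical measures and Egorov's theorem** (Zworski, 2012, Chapters 5, 14 and 15). Suppose that $\|u_h\|+\|h\nabla u_h\|$ is bounded in $L^2$. Every sequence $h\to0$ has a subsequence along which the following hold, for some finite measure $\nu$ on the tangent bundle.

- For each $t$, the measures $|e^{\mathrm ith\Delta/2}u_h|^2\mu$ converge weakly to the image of $\nu$ under $(x,v)\mapsto\exp_x(tv)$.
- For every smooth vector field $Y$ and smooth real function $b$, we have $\int(\langle v,Y\rangle-b)^2d\nu\le\limsup\|(-\mathrm ihY-b)u_h\|^2$.

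**(R4) Cut locus** (Itoh and Tanaka, 2001). The cut locus of a point is a Lipschitz image of the unit sphere in the tangent space at that point.

### A.1 Matched Functions

Throughout Section A, the models $\theta$ and $\theta'$ are reduced, $n\ge3$, and $\mathbb P^n_\theta=\mathbb P^n_{\theta'}$. Powers of $M$ carry the product metric and measure, and $\nabla_i$ is the gradient in the $i$th argument. On $L^2(M^n)$, let $\Delta$ be the sum of the $n$ copies of $\Delta_\mu$, and let $P=e^{\Delta/2}$. For $e=ij$, let $W_e$ be multiplication by $W(x_i,x_j)$. Primes refer to $\theta'$.

For integers $t_1<\dots<t_r$, conditional independence gives
$$
\mathbb E\prod_{s=1}^rA_{e_s}^{(t_s)}=\big\langle1,\,W_{e_1}P^{t_2-t_1}W_{e_2}\cdots P^{t_r-t_{r-1}}W_{e_r}1\big\rangle. \tag{A.1}
$$
The operator $P$ is a positive injective contraction with $P1=1$. The contractions $I-(I-P)^k$ are polynomials in $P$ without constant term, and they tend strongly to $I$. Inserting them between adjacent factors $W_e$ and using (A.1), we obtain $\langle1,w1\rangle=\langle1,w'1\rangle$ for every word $w$ in $P$ and the $W_e$.

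These generators are self-adjoint. Hence $w1\mapsto w'1$ extends to a linear isometry on the closed span of the vectors $w1$, and the orthogonal complement of that span is invariant under the generators. Extending the isometry by zero gives an operator $S:L^2(M^n)\to L^2(M'^n)$ with
$$
S1=1,\qquad S^*1=1,\qquad SP=P'S,\qquad SW_e=W_e'S .
$$

Call a pair of bounded operators $(B,B')$ *matched* if $SB=B'S$ and $SB^*=B'^*S$. The operators $B\oplus B'$ then form a von Neumann algebra. Matched pairs are therefore closed under sums, products, adjoints, weak limits and bounded Borel functions of self-adjoint pairs. In particular, $(\phi(\Delta),\phi(\Delta'))$ is matched for every bounded Borel $\phi$.

We use three classes of functions.

- $\mathcal C$ consists of the pairs $(f,f')$ of real continuous functions on $M^n$ and $M'^n$ that are matched as multiplication operators.
- $\mathcal C_r$, for $r=2,3$, consists of the pairs of functions on $M^r$ and $M'^r$ that belong to $\mathcal C$ when applied to any $r$ distinct coordinates, in any order.
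- $\mathcal F$ consists of the pairs in $\mathcal C_2$ whose two members are $C^1$.

The classes $\mathcal C$ and $\mathcal C_r$ are uniformly closed algebras, and so they are also closed under minima.

Matched functions have equal integrals, since $\langle1,f'S1\rangle=\langle S^*1,f\rangle$. Applying this to powers shows that $f$ and $f'$ have the same law. For a pair in $\mathcal C$ they therefore have the same range and the same supremum norm, and each determines the other.

Write $x\sim x'$ if $f(x)=f'(x')$ for all $(f,f')\in\mathcal C$. Then
$$
\text{every }x\in M^n\text{ has a partner }x'\sim x,\text{ and so does every }x'\in M'^n. \tag{A.2}
$$
Indeed, for finitely many pairs the function $\sum_k(f_k-f_k(x))^2$ has a zero, so $\sum_k(f'_k-f_k(x))^2$ has one too. Compactness gives a common zero for all pairs. The argument is symmetric in the two models.

### A.2 Main Result

Lemmas A.1 and A.2 below produce enough differentiable matched kernels. Lemma A.3 uses them to displace nodes, and Lemma A.4 builds an isometry from three nodes that can be displaced independently.

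**Proof of Theorem 3.1.** Consider the first case. By symmetry, assume that $\dim M'\le\dim M=m\le n-3$. Lemma A.2(c) gives $p\in M$, pairs $(K_a,K_a')\in\mathcal F$ and points $z_a$ such that the vectors $b_a=\nabla_1K_a(p,z_a)$, $a\le m$, form a basis of $T_pM$. Let
$$
x=(p,p,p,z_1,\dots,z_m,\dots),
$$
with any remaining coordinates arbitrary, and take $x'\sim x$. Given $v_i=\sum_ac_{ia}b_a$ for $i=1,2,3$, put
$$
F(y)=\sum_{i=1}^3\sum_{a=1}^mc_{ia}K_a(y_i,y_{3+a}),
$$
and define $F'$ in the same way from the $K'_a$. For $i\le3$,
$$
\nabla_iF(x)=v_i,\qquad \nabla_iF'(x')=\sum_ac_{ia}\nabla_1K_a'(x'_i,x'_{3+a}).
$$
The last vector is a linear function of $v_i$ alone. Lemma A.4 now shows that the models are isometric.

In the second case it suffices to show that $\dim M'\le d$. Otherwise, Lemma A.2(c) gives $d+1$ linearly independent vectors $\nabla_1K'_a(p',z'_a)$. Let $x'$ consist of $p'$, two copies of $(z'_1,\dots,z'_{d+1})$, and arbitrary further coordinates, and take $x\sim x'$. By Lemma A.3, the matrix
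$$
\Big(\big\langle\nabla_1K_a(x_1,x_{1+a}),\,\nabla_1K_b(x_1,x_{d+2+b})\big\rangle\Big)_{a,b\le d+1}
$$
equals its primed counterpart. The first has rank at most $d$ and the second has rank $d+1$, a contradiction.

Finally, an isometry preserves normalized volume, which gives the statement about Brownian models. ∎

**Lemma A.1 (Distances).** *Let $O\subset M^n$ and $O'\subset M'^n$ be open sets with matched indicators. If one is nonempty, so is the other, and $(\operatorname{dist}(\cdot,O),\operatorname{dist}(\cdot,O'))\in\mathcal C$.*

**Proof.** The two sets have equal measure, which gives the first claim. Put $C_t=\cos(t\sqrt{-\Delta})$, $O_r=\{\operatorname{dist}(\cdot,O)<r\}$ and
$$
B_r=\int_{-r}^rC_t\mathbb 1_OC_t\,dt .
$$
The positive operators $B_r$ and $B_r'$ are matched. We have $B_ru=0$ exactly when $C_tu$ vanishes on $O$ for all $|t|<r$. By (R1) in one direction and finite speed of propagation in the other, this holds exactly when $u$ vanishes on $O_r$. Thus $\mathbb 1_{O_r}=\mathbb 1_{(0,\infty)}(B_r)$, and this operator is matched with $\mathbb 1_{O'_r}$. To conclude, write $\operatorname{dist}(\cdot,O)=\int_0^L(1-\mathbb 1_{O_r})\,dr$, where $L$ exceeds both diameters. ∎

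**Lemma A.2 (Kernels).** *The following statements hold, and they also hold with the two models exchanged.*

*(a) Every $K\in\mathcal D(W)$ is the first member of a pair in $\mathcal C_2$. If $O_I$ is nonempty, the partner of $\operatorname{dist}(\cdot,O_I)$ is $\operatorname{dist}(\cdot,O'_I)$.*

*(b) If $K(p,\cdot)=K(q,\cdot)$ for all $(K,K')\in\mathcal F$, then $p=q$.*

*(c) The set $M_0$ of points $p$ at which $\{\nabla_1K(p,z):(K,K')\in\mathcal F,\ z\in M\}$ spans $T_pM$ is open and dense.*

*(d) If $(K,K')\in\mathcal C_2$ and $K$ is smooth, then $(K,K')\in\mathcal F$.*

**Proof.** (a) The operators $\mathbb 1_I(W_e)$ and $\mathbb 1_I(W'_e)$ are matched. Every continuity point of $W$ in $\{W\in I\}$ lies in $O_I$, so these two sets differ by a null set, and likewise for $W'$. The distance to a cylinder $O\times M^{n-2}$ is the distance to $O$ in $M^2$. Lemma A.1 therefore gives the second claim.

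The same argument applies to $\{K<c\}$ and $\{K'<c\}$ for $(K,K')\in\mathcal C_2$. The first members of pairs in $\mathcal C_2$ form a uniformly closed algebra, because partners have equal norms. This algebra therefore contains $\mathcal D(W)$.

(b) Let $(K,K')\in\mathcal C_2$. Then $\min K=\min K'$, and
$$
Q_\lambda K=\inf_{c>\min K}\Big\{c+\frac{\operatorname{dist}(\cdot,\{K<c\})^2}{2\lambda}\Big\}.
$$
Restricting $c$ to a finite grid of mesh $\eta$ that extends past $\max K$ changes the right side by at most $\eta$. Hence $(Q_\lambda K,Q_\lambda K')\in\mathcal C_2$. By (R2), $\mathcal F$ is uniformly dense in $\mathcal C_2$. The claim follows from (a) and Assumption 1.

(c) Openness follows from the continuity of the gradients. In a given nonempty open set, choose $p$ at which the span has maximal dimension $r$. Choose $r$ functions $K_a(\cdot,z_a)$ with independent gradients at $p$. Near $p$, the gradient of every function $K(\cdot,z)$ lies in the span of their gradients. If $r<\dim M$, their joint level set contains a nonconstant $C^1$ curve near $p$. Every $K(\cdot,z)$ is constant along this curve, which contradicts (b).

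(d) By (R2) and the uniqueness of partners, $K'=-Q_\lambda(-Q_\lambda K')$ for small $\lambda$. Squared distances on a closed manifold are uniformly semiconcave, so $K'$ is semiconvex. The same argument applies to $-K'$. A function that is both semiconvex and semiconcave is $C^1$. ∎

**Lemma A.3 (Displacements).** *Let $(F,F')\in\mathcal C$ be a pair of $C^1$ functions, and put $\Phi_F(x)=\exp_x\nabla F(x)$. For every $(f,f')\in\mathcal C$,*
$$
(f\circ\Phi_F,\ f'\circ\Phi_{F'})\in\mathcal C .
$$
*If $f$ and $f'$ are $C^1$, then also $(\langle\nabla f,\nabla F\rangle,\langle\nabla f',\nabla F'\rangle)\in\mathcal C$.*

**Proof.** The unitary operator $U_h=e^{\mathrm ih\Delta/2}e^{\mathrm iF/h}$ is matched with its primed version, and hence so is $U_h^*fU_h$. It suffices to show that $U_h^*fU_h$ tends weakly to multiplication by $f\circ\Phi_F$ as $h\to0$.

Fix a smooth $u$ and put $u_h=e^{\mathrm iF/h}u$. Then $\|h\nabla u_h\|$ is bounded. Let $\nu$ be any limit measure given by (R3). Taking $t=0$ shows that its position marginal is $|u|^2\mu^{\otimes n}$.

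Given a smooth vector field $Y$ and $\eta>0$, choose a smooth $b$ with $|b-YF|\le\eta$. Then
$$
\|(-\mathrm ihY-b)u_h\|\le\eta\|u\|+h\|Yu\| .
$$
By (R3), $\int(\langle v,Y\rangle-YF)^2d\nu\le4\eta^2\|u\|^2$. Since $\eta$ and $Y$ are arbitrary, $v=\nabla F(x)$ for $\nu$-almost every $(x,v)$. This determines $\nu$, whatever the subsequence. Taking $t=1$ in (R3) gives
$$
\langle u,U_h^*fU_hu\rangle=\int f\,|U_hu|^2\,d\mu^{\otimes n}\longrightarrow\int(f\circ\Phi_F)\,|u|^2\,d\mu^{\otimes n}.
$$
Polarization and the density of smooth functions give weak convergence.

For the last claim, $\langle\nabla f,\nabla F\rangle$ is the uniform limit of $(f\circ\Phi_{tF}-f)/t$ as $t\to0$. ∎

**Lemma A.4 (Three free nodes).** *Assume that $\dim M'\le\dim M$. Let $x\sim x'$, and let $J_i:T_{x_i}M\to T_{x'_i}M'$ be linear maps for $i=1,2,3$. Suppose that for every $(v_1,v_2,v_3)$ there is a $C^1$ pair $(F,F')\in\mathcal C$ with*
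$$
\nabla_iF(x)=v_i,\qquad\nabla_iF'(x')=J_iv_i\qquad(i=1,2,3).
$$
*Then the models are isometric, through a map $\psi$ with $\psi(x_i)=x_i'$ for $i\le3$.*

**Proof.** The exponential map of a product acts coordinatewise. By Lemma A.3, for every $(f,f')\in\mathcal C_3$ and all $v_1,v_2,v_3$,
$$
f\big((\exp_{x_i}v_i)_{i\le3}\big)=f'\big((\exp_{x'_i}J_iv_i)_{i\le3}\big). \tag{A.3}
$$
In particular, (A.3) applies to a pair in $\mathcal C_2$ placed on any two of the three coordinates.

*Step 1: the maps $J_i$ are bijective.* Suppose that $J_1v=0$. Since $\exp_{x_2}$ is onto, (A.3) gives $K(\exp_{x_1}tv,\cdot)=K(x_1,\cdot)$ for all $t$ and all $(K,K')\in\mathcal F$. By Lemma A.2(b), $\exp_{x_1}tv=x_1$ for all $t$, so $v=0$. The same argument applies to $J_2$ and $J_3$. As $\dim M'\le\dim M$, all three maps are bijective.

*Step 2: a homeomorphism.* Let
$$
G_i=\{(\exp_{x_i}v,\ \exp_{x'_i}J_iv):v\in T_{x_i}M\}.
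$$
Each $G_i$ projects onto both $M$ and $M'$. Take $(y,y')\in G_i$ and $(\tilde y,\tilde y')\in G_j$, where possibly $i=j$, and choose $l\in\{1,2,3\}\setminus\{i,j\}$. For all $(z,z')\in G_l$ and $(K,K')\in\mathcal F$, (A.3) gives
$$
K(y,z)-K(\tilde y,z)=K'(y',z')-K'(\tilde y',z').
$$
By Lemma A.2(b) for both models, $y=\tilde y$ if and only if $y'=\tilde y'$. Hence $G_1$, $G_2$ and $G_3$ are all the graph of a single bijection $\psi$. It satisfies $\psi(x_i)=x_i'$, and
$$
f(y_1,y_2,y_3)=f'(\psi y_1,\psi y_2,\psi y_3)\qquad\text{for all }(f,f')\in\mathcal C_3. \tag{A.4}
$$
If $y_k\to y$ and $\psi y_k\to y'$, then (A.4) gives $K'(y',\cdot)=K'(\psi y,\cdot)$ for all pairs in $\mathcal F$, so $y'=\psi y$. By compactness, $\psi$ is a homeomorphism.

*Step 3: a local isometry.* Let $Z$ be the cut locus of $x_1$, which is closed and nowhere dense. On $M\setminus Z$, the map $\psi=\exp_{x'_1}\circ J_1\circ\exp_{x_1}^{-1}$ is smooth. By Lemma A.3, for any two pairs in $\mathcal F$, the function
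$$
(y,z,\tilde z)\mapsto\langle\nabla_1K(y,z),\nabla_1\tilde K(y,\tilde z)\rangle
$$
and its primed version form a pair in $\mathcal C_3$.

At $y\in M_0\setminus Z$, choose functions $k_a=K_a(\cdot,z_a)$ whose differentials form a basis, and put $k'_a=K'_a(\cdot,\psi z_a)$. By (A.4), $k_a=k'_a\circ\psi$, and the families $(dk_a(y))_a$ and $(dk'_a(\psi y))_a$ have the same nonsingular Gram matrix. Thus $d\psi(y)$ is a linear isometry. Since $M_0$ is dense, $\psi$ is a local isometry on all of $M\setminus Z$.

*Step 4: a global isometry.* Fix $q\notin Z$ and a radius $s$ below the injectivity radius of $M$. Radial projection from $q$ is Lipschitz on the part of $Z$ within distance $s$ of $q$. By (R4) and the area formula, almost every geodesic of length $s$ from $q$ meets $Z$ in finitely many points. In dimension one this is immediate, since $Z$ is a point.

Along such a geodesic, Step 3 and continuity give $\operatorname{dist}(\psi q,\psi y)\le\operatorname{dist}(q,y)$. By density, this inequality holds for all $q$ and $y$ at distance less than $s$. Subdividing geodesics extends it to all pairs. Steps 3 and 4 apply equally to $\psi^{-1}$, with $J_1^{-1}$ in place of $J_1$. So $\psi$ preserves distances, and it is a Riemannian isometry by the Myers–Steenrod theorem.

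*Step 5: the graphons agree.* For almost every $(y,z)$, the function $W$ is continuous at $(y,z)$ and $W'$ is continuous at $(\psi y,\psi z)$. Let $I$ be any open interval containing $W(y,z)$, so that $(y,z)\in O_I$. By Lemma A.2(a) and (A.4), the point $(\psi y,\psi z)$ lies in the closure of $O'_I$. Therefore $W'(\psi y,\psi z)\in\bar I$. Shrinking $I$ gives $W'(\psi y,\psi z)=W(y,z)$. ∎

### A.3 Generic Graphons

**Proof of Theorem 3.2(a).** Take $n=3$. The model $\theta$ is reduced by condition 1, and $K_0=W\in\mathcal D(W)$. By Lemma A.2(a,d), Lemma A.3 and induction, each $K_j$ is the first member of a pair in $\mathcal F$.

The Gram determinant of $\nabla K_0,\dots,\nabla K_{2d-1}$ and its primed version form a pair in $\mathcal C_2$. The first is positive almost everywhere, hence so is the second. Call a triple of points, in either model, *good* if this determinant is positive on all its pairs. Almost every triple is good, and the relation $\sim$ preserves goodness.

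Let $x\sim x'$ be good, and write $E_i=T_{x_i}M$ and $E'_i=T_{x'_i}M'$. By Lemma A.3, the rule
$$
J\,\nabla F(x)=\nabla F'(x'),\qquad (F,F')\in\mathcal C\text{ of class }C^1,
$$
defines a linear isometric embedding on the space of these gradients. The gradients of kernels placed on coordinates $i,j$ fill $E_i\oplus E_j$. So $J$ is defined on all of $E_1\oplus E_2\oplus E_3$, and it maps $E_i\oplus E_j$ into $E'_i\oplus E'_j$. Intersecting two of these inclusions gives $J(E_i)\subset E'_i$. It follows that
$$
\{\nabla_1K'(x'_1,x'_2):(K,K')\in\mathcal F\}=J(E_1)=\{\nabla_1K'(x'_1,x'_3):(K,K')\in\mathcal F\}. \tag{A.5}
$$

By Fubini's theorem, we can choose $x'_1\in M'_0$ and $x'_3$ such that $(x_1',x_2',x_3')$ is good for almost every $x'_2$. By (A.2), (A.5) and continuity, all the vectors $\nabla_1K'(x'_1,z')$ lie in the fixed $d$-dimensional space on the right of (A.5). They span $T_{x_1'}M'$, so $\dim M'=d$.

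Lemma A.4 now applies to every good pair $x\sim x'$, with $J_i=J|_{E_i}$. It gives an isometry $\psi$ that carries $W$ to $W'$ and $x_i$ to $x'_i$. By condition 2, this isometry is the same for all good pairs.

It remains to compare the measures. Let $(f_k,f'_k)_{k\ge1}$ be dense in $\mathcal C$, and let $X$ and $X'$ have laws $\mu^{\otimes3}$ and $\mu'^{\otimes3}$. The sequences $(f_k(X))_k$ and $(f'_k(X'))_k$ have bounded coordinates and equal joint moments, so they have the same law. We can therefore couple $X$ and $X'$ so that $X\sim X'$ almost surely. Then $X'_1=\psi(X_1)$ almost surely, and $\psi$ carries $\mu$ to $\mu'$. ∎

**Proof of Theorem 3.2(b).** Put $W=W_0+R$. For large $r$, elements of $\mathcal P$ can take arbitrary values on any prescribed bounded number of distinct unordered pairs. They can also have arbitrary derivatives up to order $2d$ at any point of $M^2$ off the diagonal.

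For condition 1, fix $p\ne q$ and $2d+1$ further distinct points $z_k$. For $(p,q)$ in a small neighbourhood, the equations $W(p,z_k)=W(q,z_k)$ are independent affine conditions on $R$. They define a submanifold of triples $(p,q,R)$ of dimension less than $\dim\mathcal P$, and its projection to $\mathcal P$ is null. Countably many such neighbourhoods cover $\{p\ne q\}$.

For condition 2, the isometries of $M$ form a Lie group of finite dimension $\ell$. An isometry $\gamma\neq\mathrm{id}$ moves some open ball off itself. Choose $\ell+1$ distinct unordered pairs $\{y_k,z_k\}$ in that ball. Near $\gamma$, the equations $W(\gamma y_k,\gamma z_k)=W(y_k,z_k)$ are independent affine conditions on $R$, and the same argument applies.

For condition 3, fix a point off the diagonal and work in coordinates. By induction, for $j\ge1$,
$$
dK_j=2\,\partial^{j+1}W(\nabla W,\dots,\nabla W,\cdot)+\text{terms involving derivatives of }W\text{ of order at most }j .
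$$
Once $\nabla W\ne0$ is fixed, the derivatives of order $j+1$ can be chosen to give $dK_j$ any value. The determinant of $dK_0,\dots,dK_{2d-1}$ at the chosen point is therefore a nonzero polynomial in $R$. It vanishes only on a null set of $R$, and Fubini's theorem completes the proof. ∎

## B Proofs for Estimation and the Examples

### B.1 Consistency

**Proof of Theorem 3.3.** The heat kernel at time one depends continuously on $(g,\rho)$. Hence $\tau_{N,r}(\theta,\theta')$ and $D(p(\theta),p(\theta'))$ are continuous on $\Theta^2$. So is $\delta$, since convergence in $\Theta$ implies convergence of $\mu$ in total variation and of $W$ in $L^2$.

By Theorem 3.1 or 3.2, $D(p(\theta),p(\theta'))=0$ implies $\delta^2+\tau_{N,r}=0$. By compactness, for each $\eta>0$ there is $\eta'>0$ such that $D(p(\theta),p(\theta'))\le\eta'$ implies $\delta^2+\tau_{N,r}\le\eta$.

Compactness also gives a uniform spectral gap $\kappa>0$ for the latent diffusion. Indicators of two windows separated by $s$ steps then have covariance at most $e^{-\kappa s}$ in absolute value. For fixed $r$, each entry of $\hat p_r$ is thus unbiased with variance $O(1/T)$, uniformly over $\Theta$. It follows that $\sup_\theta\mathbb E_\theta D(\hat p,p(\theta))\to0$.

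Finally, $D(p(\hat\theta),p(\theta))\le2D(\hat p,p(\theta))$, and the loss is bounded. Markov's inequality completes the proof. ∎

### B.2 Hölder Graphons

**Proof of Proposition 4.1.** The class $\Theta_\alpha$ is compact by the Arzelà–Ascoli theorem, and its members are reduced. Theorem 3.3 gives $\mathcal R_T\to0$.

For the lower bound, fix an odd integer $N>n$ and put $u_\pm(x)=\cos x\pm\cos Nx$. The moments of $u_+$ and $u_-$ agree up to order $n$, because odd powers of $\cos Nx$ contain only frequencies of size at least $N$. On the other hand, $\max|u_+|=2>\max|u_-|$. So the laws of $|u_+|$ and $|u_-|$ are at quadratic Wasserstein distance $c_0>0$.

For an integer $m>n$, let
$$
W_0(x,y)=\tfrac12+\tfrac14\cos(x-y),\qquad W_\pm(x,y)=W_0(x,y)+\varepsilon\,u_\pm(mx)\,u_\pm(my),\qquad \varepsilon=c_1m^{-\alpha}.
$$
For small enough $c_1=c_1(n)\le1/16$, both $W_\pm$ lie in $\Theta_\alpha$. The separation condition holds because the perturbation is orthogonal to the frequencies $0$ and $\pm1$.

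*Step 1: separation.* Fix a coupling of the two latent measures, and view $W_\pm$ as operators on its $L^2$ space. Both have nonzero eigenvalues $\frac12,\frac18,\frac18,\varepsilon$. The unit eigenfunctions for $\varepsilon$ are $v_\pm=u_\pm(m\,\cdot)$. The rest of the spectrum is at distance at least $\varepsilon$ from this eigenvalue, so
$$
\|W_+-W_-\|_2\ge\|(W_--\varepsilon)v_+\|\ge\varepsilon\operatorname{dist}(v_+,\mathbb Rv_-)\ge\frac{\varepsilon}{\sqrt2}\,\big\||v_+|-|v_-|\big\|\ge\frac{c_0\varepsilon}{\sqrt2}.
$$
Hence $\delta\ge c_0\varepsilon/\sqrt2$.

*Step 2: total variation.* Let $e_a^\pm(z)$ be the probability of a snapshot $a$ given the positions $z\in M^n$. Expanding in $\varepsilon$ gives
$$
e_a^\pm(z)=\sum_H\varepsilon^{|H|}c_{a,H}(z)\prod_iu_\pm(mz_i)^{\deg_H(i)} .
$$
Here $H$ ranges over the edge sets on $n$ nodes. Each $c_{a,H}$ is a trigonometric polynomial of degree less than $n$ in each variable, and it does not depend on the sign.

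The products have frequencies in $m\mathbb Z^n$, and their means do not depend on the sign. So $e_a^+-e_a^-$ has no frequency $k$ with $|k|<m-n$. The absolute values of its Fourier coefficients sum to at most a constant depending on $n$.

Let $q(x,z)$ be the transition density of the positions over one step. The $k$th Fourier coefficient of $z\mapsto q(x,z)q(z,y)$ has modulus at most
$$
\sum_{l\in\mathbb Z^n}e^{-|l|^2/2-|k-l|^2/2}\le C_ne^{-|k|^2/4}.
$$
The two joint laws of $(X(t-1),A^{(t)},X(t+1))$ therefore differ by at most $C_n'e^{-(m-n)^2/4}$ in total variation. Given $X(t-1)$ and $X(t+1)$, the other snapshots are independent of $A^{(t)}$. Replacing $W_+$ by $W_-$ one snapshot at a time bounds the total variation between the two laws of the data by $C_n'Te^{-(m-n)^2/4}$.

This bound tends to zero for $m=n+\lceil3\sqrt{\log T}\rceil$. Le Cam's two-point inequality and Step 1 give $\mathcal R_T\ge c(\log T)^{-\alpha}$.

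*Frozen positions.* Compare $W_0$ under uniform positions with $W_0$ under positions of density $1+\eta\cos x$ relative to $\mu$. After a change of variables that makes the positions uniform, the second graphon lies in $\Theta_\alpha$ for small $\eta$. Its degree function is nonconstant, while that of the first is constant, so $\delta>0$. For every $T$, the laws of the data differ by at most $n\eta$ in total variation. Fix a small $\eta<1/(2n)$ and apply Le Cam's inequality. ∎

### B.3 Single Edges and Jumping Nodes

**Proof of Proposition 4.2.** Let $M'=M\times M$ with twice the product metric, and put $W'(u,v)=W(u+v)$, where $u+v$ is viewed as a point of $M^2$. The sum of two independent stationary Brownian motions on $M'$ has the law of $(X_1,X_2)$. Hence $\mathbb P^2_{\theta'}=\mathbb P^2_\theta$.

Two points have the same row of $W'$ exactly when their difference is a period of $W$. Taking the quotient of $M'$ by the closed group of periods gives a reduced Brownian model on a flat torus, with the same network law. This torus has positive dimension because $W$ is nonconstant. The degree function of the new model is constant, so $\delta(\theta,\theta')>0$. ∎

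**Proof of Proposition 4.3.** For every $n$ there are non-isomorphic simple graphs $G$ and $G'$, on the same number $m\ge5$ of vertices, with $\hom(H,G)=\hom(H,G')$ for all graphs $H$ of treewidth at most $n$ (Cai et al., 1992; Dvořák, 2010).

Divide $\mathbb R/m\mathbb Z$ into unit arcs indexed by the vertices. Let $W_G(x,y)$ equal $1$ if $x$ and $y$ lie in the same arc, $1/2$ if their arcs are adjacent in $G$, and $0$ otherwise.

*The graphons satisfy Assumption 1.* Let $K$ be the distance to the interior of $\{W_G>3/4\}$, and let $p\ne q$. Suppose that some closed arc contains exactly one of the two points, and take $z$ in its interior. Then exactly one of $K(p,z)$ and $K(q,z)$ vanishes. Otherwise, both points lie in the interior of one arc, say $(0,1)$, and $K(p,2)=1-p\ne1-q=K(q,2)$.

*The graphons are at positive distance.* The infimum defining $\delta$ reduces to couplings of the arcs, so it is attained. A coupling of zero cost preserves the relation of lying in the same arc. It is therefore a bijection between the arcs, and it also preserves adjacency. This is impossible because $G$ and $G'$ are not isomorphic.

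*The laws on $n$ nodes agree.* It suffices to compare expectations of products of distinct variables $A_{ij}^{(t)}$. Condition on the jump times. Such an expectation is then the homomorphism density in $W_G$ of a multigraph $H$ whose vertices are the stays of the nodes between their jumps. Adjacent stays overlap in time, and at most $n$ stays are active at once. Hence $H$ has pathwidth at most $n-1$.

As a matrix indexed by arcs, $W_G=I+\frac12A_G$, where $A_G$ is the adjacency matrix. Expand the density edge by edge, so that each factor $I$ contracts an edge of $H$. Terms containing a loop vanish, and parallel edges can be merged. The result is a linear combination of counts $\hom(H',G)$ over minors $H'$ of $H$, with coefficients depending only on $H$ and $m$. These minors have treewidth less than $n$, so the expectation is the same for $G$ and $G'$. ∎
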